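\documentclass[reqno,10pt]{amsart}

\usepackage{amsfonts,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{A short derivation of the $K$-extremal copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sanfins and Valle proved that the extreme value limit laws of the $K$ largest observations of an iid sample share one copula, and computed its density and distribution function. We give a short proof of this theorem. A single partition of the set of increasing sequences yields both the marginals and the joint distribution function, and no iterated integral is evaluated. We also reprove the convergence of the finite sample copulas for continuous parent distributions, bound Spearman's rho and Kendall's tau between the first and last coordinates by $K^{-1/2}$, and sample from the copula without solving equations.
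\end{abstract}

\maketitle

\section{Introduction}

When the normalized maximum of an iid sample has a nondegenerate limit, the $K$ largest observations have a joint limit, whose law depends on three parameters. Sanfins and Valle \cite{SV} showed that its copula depends on none of them, extending the case $K=2$ of Mendes and Sanfins \cite{MS}. They named it the $K$-extremal copula, found its density, and expressed its distribution function through recursively defined polynomials $J_m$. Their proof takes the marginal laws from extreme value theory, obtains the recursion by successive integrations inside an induction on $K$, and differentiates an implicit equation.

Here we prove the same theorem from one identity, (\ref{eq:key}) below. After a change of scale, the limit law has density $e^{-s_K}$ on $\{0<s_1<\dots<s_K\}$. We sort the points of this set by the last index at which they fall below a given nondecreasing boundary. Each class is a Cartesian product, and the density does not involve the first factor, so the probability of the class can be read off. A constant boundary gives the marginals, and a general one gives the recursion for $J_m$.

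Both ideas have classical origins. The description of the limit by partial sums of exponential variables is standard; see Weissman \cite{W} and Section 4.2 of \cite{EKM}. Splitting at an extreme violated constraint is the idea behind Bolshev's recursion for uniform order statistics; see Section 9.3 of \cite{SW}, and Denuit, Lef\`evre and Picard \cite{DLP} for the associated polynomials. One could reach $J_m$ from that theory by passing to a Poisson process, conditioning on its number of points in an interval, applying the finite sample recursion and summing. Our simplification is to split the limiting density itself, which removes these steps and supplies the marginals as well. The proof uses only the change of variables formula and the volume of a simplex.

The remaining results of \cite{SV} also get short proofs. In particular, one application of the Cauchy--Schwarz inequality replaces the series expansions, binomial identities and central limit estimates used there for the measures of dependence.

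Section \ref{sec:stat} contains the statements and Section \ref{sec:proofs} the proofs. All comparisons are with the arXiv version of \cite{SV}, whose numbering of results we keep. The main theorem consists of Propositions \ref{prop:G}, \ref{prop:c} and \ref{prop:C}.

\section{Statements}
\label{sec:stat}

Let $K\ge2$, $\mu,\xi\in\RR$ and $\sigma>0$. On the interval $I=\{z:1+\xi(z-\mu)/\sigma>0\}$ put
$$
\Lambda(z)=\Big(1+\xi\,\frac{z-\mu}{\sigma}\Big)^{-1/\xi},
$$
read as $e^{-(z-\mu)/\sigma}$ when $\xi=0$. This is a decreasing diffeomorphism of $I$ onto $(0,\infty)$. We set $\Lambda=\infty$ to the left of $I$ and $\Lambda=0$ to its right. The \emph{multivariate generalized extreme value} (MGEV) distribution with parameters $(\mu,\sigma,\xi)$ is defined by the density
\begin{equation}
\label{eq:mgev}
\tilde g_K(z_1,\dots,z_K)=e^{-\Lambda(z_K)}\prod_{j=1}^K|\Lambda'(z_j)|
\qquad\text{for } z_1>\dots>z_K \text{ in } I,
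\end{equation}
and $\tilde g_K=0$ elsewhere.

The definition is motivated by the Extremal Types Theorem \cite{EKM,W}. Let $M_{1,n}\ge\dots\ge M_{K,n}$ be the $K$ largest of $n$ iid variables with distribution function $F$. If $a_n>0$ and $a_nM_{1,n}+b_n$ has a nondegenerate weak limit, then $(a_nM_{j,n}+b_n)_{j\le K}$ converges weakly to an MGEV distribution. None of our proofs uses this theorem; see also Remark \ref{rem:limits}.

For $m\ge1$ and $x\ge0$ let
$$
Q_m(x)=e^{-x}\sum_{j=0}^{m-1}\frac{x^j}{j!},
\qquad
f_m(x)=-Q_m'(x)=e^{-x}\frac{x^{m-1}}{(m-1)!}.
$$
With $Q_m(\infty)=0$, the function $Q_m$ is a decreasing bijection of $[0,\infty]$ onto $[0,1]$. The polynomials of \cite{SV} are given by $J_1=1$ and
\begin{equation}
\label{eq:J}
J_m(x_1,\dots,x_m)=\sum_{j=0}^{m-1}\frac{x_m^j}{j!}-\sum_{j=1}^{m-1}\frac{x_j^j}{j!}\,J_{m-j}(x_{j+1},\dots,x_m).
\end{equation}

\begin{proposition}
\label{prop:G}
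The $m$th marginal of an MGEV distribution has distribution function $G_m=Q_m\circ\Lambda$. The joint distribution function at $z\in\RR^K$ is
$$
\tilde G_K(z)=e^{-x_K}J_K(x_1,\dots,x_K),\qquad x_m=\Lambda(\min(z_1,\dots,z_m)),
$$
if $x_K<\infty$, and is zero if $x_K=\infty$.
\end{proposition}

To describe the copula, take independent exponential variables $E_1,\dots,E_K$ of mean one and put
$$
S_m=E_1+\dots+E_m,\qquad U_m=Q_m(S_m),\qquad \psi_m(u)=\exp\{-Q_m^{-1}(u)\}.
$$
Thus $\psi_m$ is the increasing bijection of $[0,1]$ that satisfies
$u=\psi_m(u)\sum_{j=0}^{m-1}(-\log\psi_m(u))^j/j!$ for $u>0$, which is its definition in \cite{SV}. In particular $\psi_1(u)=u$.

\begin{proposition}
\label{prop:c}
For all $\mu$, $\sigma$ and $\xi$, the copula of the MGEV distribution is the distribution function $C_K$ of $(U_1,\dots,U_K)$. It has the density
\begin{equation}
\label{eq:c}
c_K(u)=\frac{\psi_K(u_K)}{\prod_{j=1}^K f_j(-\log\psi_j(u_j))}
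=\psi_K'(u_K)\prod_{j=1}^{K-1}(\log\psi_j)'(u_j)
\end{equation}
at the points $u\in(0,1)^K$ with $\psi_1(u_1)>\dots>\psi_K(u_K)$, and $c_K=0$ elsewhere.
\end{proposition}

\begin{proposition}
\label{prop:C}
For $u\in[0,1]^K$ let $v_m=\min_{l\le m}\psi_l(u_l)$. Then
$$
C_K(u)=v_K\,J_K(-\log v_1,\dots,-\log v_K)
$$
if $v_K>0$, and $C_K(u)=0$ if $v_K=0$.
\end{proposition}

\begin{remark}
These are the formulas of \cite{SV}. The two expressions in (\ref{eq:c}) are (2.7) and (2.6) there. The arguments $r_{m-1}$ used there in Proposition 2.3 equal $\psi_m^{-1}(v_m)$, and the second expression in that proposition results from expanding $J_K$ once by (\ref{eq:J}). Note that the ordering in (\ref{eq:mgev}) is required for $\xi=0$ too, and that our extension of $\Lambda$ covers all arguments outside $I$.
\end{remark}

We turn to finite samples. For continuous $F$ and $n\ge K$, write $\tilde C_K^{(n)}$ for the copula of $(M_{1,n},\dots,M_{K,n})$. That copulas of order statistics are free of $F$ is known from Av\'erous, Genest and Kochar \cite{AGK}; our proof recovers this along the way.

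\begin{proposition}
\label{prop:conv}
The copula $\tilde C_K^{(n)}$ is the same for all continuous $F$. For fixed $K$, it converges to $C_K$ uniformly on $[0,1]^K$ as $n\to\infty$.
\end{proposition}

Next, let primes denote an independent copy. Spearman's rho and Kendall's tau between the first and last coordinates of $C_K$ are
$$
\rho_K=12\,\EE[U_1U_K]-3,\qquad \tau_K=4\,\PP(U_1'\le U_1,\ U_K'\le U_K)-1 .
$$

\begin{proposition}
\label{prop:dep}
For every $K\ge2$ we have $|\rho_K|\le K^{-1/2}$ and $|\tau_K|\le K^{-1/2}$. Hence both tend to zero as $K\to\infty$.
\end{proposition}

Given Proposition \ref{prop:c}, the bound on $\rho_K$ is also a case of the theorem of Dembo, Kagan and Shepp \cite{DKS} on the maximal correlation of partial sums. We use the elementary symmetry argument for that case, which applies to $\tau_K$ as well. For an exact expression of Kendall's tau in the closely related setting of record values, see Khaledi and Kochar \cite{KK}.

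Finally, Proposition \ref{prop:c} is itself a way to simulate from $C_K$:
\begin{enumerate}
\item[(i)] draw $q_1,\dots,q_K$ independently and uniformly from $(0,1)$;
\item[(ii)] return $u_m=Q_m(-\log(q_1\cdots q_m))$ for $m=1,\dots,K$.
\end{enumerate}
The implicit functions $\psi_m$ are never evaluated. On the original scale, this corresponds to the successive truncation used by Bader, Yan and Zhang \cite{BYZ}. The conditional laws on which the sampler of \cite{SV} is based are as follows.

\begin{lemma}
\label{lem:cond}
For $2\le m\le K$ and $u\in[0,1]$, almost surely
$$
\PP(U_m\le u\mid U_1,\dots,U_{m-1})=\min\Big\{1,\ \frac{\psi_m(u)}{\psi_{m-1}(U_{m-1})}\Big\}.
$$
\end{lemma}

\section{Proofs}
\label{sec:proofs}

\noindent\textbf{Proof of Proposition \ref{prop:G}:}
Taking partial sums has Jacobian one, so $(S_1,\dots,S_m)$ has density $e^{-s_m}$ on $\Delta_m=\{0<s_1<\dots<s_m\}$. For $m=K$, the substitution $s_j=\Lambda(z_j)$ turns this density into (\ref{eq:mgev}). So the vector with coordinates $Y_j=\Lambda^{-1}(S_j)$ has the MGEV distribution, and for every real $z$,
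\begin{equation}
\label{eq:Y}
Y_j\le z\iff S_j\ge\Lambda(z).
\end{equation}
We therefore compute $P_m(x_1,\dots,x_m)=\PP(S_1\ge x_1,\dots,S_m\ge x_m)$.

Let $0\le x_1\le\dots\le x_m<\infty$. A point $s\in\Delta_m$ with $s_m\ge x_m$ either satisfies $s_i\ge x_i$ for all $i$, or has a last index $j<m$ with $s_j<x_j$. The points with last index $j$ form the product
$$
\{0<s_1<\dots<s_j<x_j\}\times\{(s_{j+1},\dots,s_m)\in\Delta_{m-j}:\ s_i\ge x_i\text{ for all }i>j\},
$$
because the one condition linking the two blocks holds automatically: $s_j<x_j\le x_{j+1}\le s_{j+1}$. The first factor has volume $x_j^j/j!$. The density $e^{-s_m}$ involves only the second factor, to which it gives mass $P_{m-j}(x_{j+1},\dots,x_m)$. Hence
\begin{equation}
\label{eq:key}
\PP(S_m\ge x_m)=P_m(x_1,\dots,x_m)+\sum_{j=1}^{m-1}\frac{x_j^j}{j!}\,P_{m-j}(x_{j+1},\dots,x_m).
\end{equation}

First take all $x_i$ equal to $x$. Since $P_k(x,\dots,x)=\PP(S_1\ge x)=e^{-x}$, the identity says that $\PP(S_m\ge x)=Q_m(x)$. By (\ref{eq:Y}), $G_m=Q_m\circ\Lambda$.

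Now put $Q_m(x_m)$ on the left of (\ref{eq:key}) and multiply by $e^{x_m}$. The result is the recursion (\ref{eq:J}) for the functions $e^{x_m}P_m$, starting from $e^{x_1}P_1=1$. So $P_m=e^{-x_m}J_m$ at nondecreasing arguments. As $S_1<\dots<S_K$, replacing each $x_m$ by $\bar x_m=\max(x_1,\dots,x_m)$ does not change $P_K$. Thus, for all $x\in[0,\infty]^K$,
\begin{equation}
\label{eq:P}
P_K(x)=e^{-\bar x_K}J_K(\bar x_1,\dots,\bar x_K),
\end{equation}
read as zero if $\bar x_K=\infty$. By (\ref{eq:Y}), $\tilde G_K(z)=P_K(\Lambda(z_1),\dots,\Lambda(z_K))$, and the claim follows because $\Lambda$ is nonincreasing. $\square$

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop:c}:}
The marginals are continuous, so the copula is the joint distribution function of the variables $G_j(Y_j)=Q_j(S_j)=U_j$. These do not involve the parameters. The substitution $u_j=Q_j(s_j)$ turns the density $e^{-s_K}$ on $\Delta_K$ into $e^{-s_K}/\prod_jf_j(s_j)$. Since $e^{-s_j}=\psi_j(u_j)$, this is the first expression in (\ref{eq:c}), on the stated set. The second follows from $(\log\psi_j)'(u_j)=-ds_j/du_j=1/f_j(s_j)$. $\square$

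\bigskip

\noindent\textbf{Proof of Proposition \ref{prop:C}:}
We have $U_j\le u_j$ if and only if $S_j\ge x_j$, where $x_j=-\log\psi_j(u_j)$. Apply (\ref{eq:P}), in which $\bar x_m=-\log v_m$. $\square$

\bigskip

This completes the proof of the main theorem.

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop:conv}:}
Let $T_1<\dots<T_K$ be the $K$ smallest of $n$ independent uniform points $W_1,\dots,W_n$ of $(0,n)$. The density of $T=(T_1,\dots,T_K)$ on $\Delta_K$ is
$$
\frac{n(n-1)\cdots(n-K+1)}{n^K}\Big(1-\frac{s_K}{n}\Big)^{n-K}\mathbf 1\{s_K<n\},
$$
which tends to the density $e^{-s_K}$ of $S=(S_1,\dots,S_K)$. Pointwise convergence of probability densities to a probability density implies convergence in $L^1$ (Scheff\'e's lemma). So, with the supremum over Borel sets,
\begin{equation}
\label{eq:tv}
\varepsilon_n:=\sup_B|\PP(T\in B)-\PP(S\in B)|\to0 .
\end{equation}
Realize the sample as $F^{-1}(1-W_i/n)$, $i\le n$, where $F^{-1}(p)=\inf\{z:F(z)\ge p\}$. Then
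\begin{equation}
\label{eq:M}
M_{j,n}\le z\iff T_j\ge n(1-F(z)).
\end{equation}
Put $R_j(x)=\PP(T_j\ge x)$. For continuous $F$, the function $n(1-F)$ takes every value in $(0,n)$, so (\ref{eq:M}) gives
$$
\tilde C_K^{(n)}(R_1(x_1),\dots,R_K(x_K))=\PP(T_1\ge x_1,\dots,T_K\ge x_K)
$$
on $(0,n)^K$. This extends to $[0,n]^K$ by continuity, and both sides vanish if some $x_j\ge n$. Each $R_j$ maps $[0,n]$ onto $[0,1]$, so $\tilde C_K^{(n)}$ does not depend on $F$.

Given $u\in[0,1]^K$, take $x_j=Q_j^{-1}(u_j)$. By (\ref{eq:tv}), the right side above is within $\varepsilon_n$ of $P_K(x)=C_K(u)$, and $R_j(x_j)$ is within $\varepsilon_n$ of $u_j$. A copula is $1$-Lipschitz in each variable, so $|\tilde C_K^{(n)}(u)-C_K(u)|\le(K+1)\varepsilon_n$. $\square$

\begin{remark}
\label{rem:limits}
The equivalence (\ref{eq:M}) holds for every $F$, and it identifies the copula of a limit without any classification of limit laws. Suppose that $a_n>0$ and that $a_nM_{1,n}+b_n$ converges weakly to a continuous distribution function $G$. Put $L=-\log G$. From $F((z-b_n)/a_n)^n\to G(z)$ we get $n\{1-F((z-b_n)/a_n)\}\to L(z)$ in $[0,\infty]$. By (\ref{eq:tv}), (\ref{eq:M}) and the continuity of $P_K$ on $[0,\infty]^K$, the joint distribution function of $(a_nM_{j,n}+b_n)_{j\le K}$ tends to
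$$
P_K(L(z_1),\dots,L(z_K))=C_K\big(Q_1(L(z_1)),\dots,Q_K(L(z_K))\big).
$$
\end{remark}

\medskip

\noindent\textbf{Proof of Proposition \ref{prop:dep}:}
Suppose that $X_1,\dots,X_K$ are orthonormal random variables, that $\EE[Z^2]=1$, and that $\EE[X_iZ]=c$ for every $i$. By the Cauchy--Schwarz inequality,
$$
K|c|=\big|\EE[(X_1+\dots+X_K)Z]\big|\le\sqrt K .
$$
For $\rho_K$ take $X_i=\sqrt{12}\,(e^{-E_i}-\frac12)$ and $Z=\sqrt{12}\,(U_K-\frac12)$. For $\tau_K$ take $X_i=\sgn(E_i-E_i')$ and $Z=\sgn(S_K-S_K')$. In both cases the $X_i$ are independent with mean zero and variance one, and $\EE[Z^2]=1$. Moreover $\EE[X_iZ]$ does not depend on $i$, because $S_K$ and $S_K'$ are symmetric in their summands.

In the first case $\EE[X_1Z]=\rho_K$, since $U_1=e^{-E_1}$. In the second, ties have probability zero and exchanging the two copies changes both signs, so $\EE[X_1Z]=4\,\PP(S_1'>S_1,\ S_K'>S_K)-1=\tau_K$. $\square$

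\bigskip

\noindent\textbf{Proof of Lemma \ref{lem:cond}:}
We have $\psi_m(U_m)=e^{-S_m}=\psi_{m-1}(U_{m-1})\,e^{-E_m}$. So $U_m\le u$ if and only if $e^{-E_m}\le\psi_m(u)/\psi_{m-1}(U_{m-1})$. The variable $e^{-E_m}$ is uniform on $(0,1)$ and independent of $U_1,\dots,U_{m-1}$. $\square$

\end{document}
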